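# Spectral Tails of Sparse Random Matrices at Typical Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the large-$\lambda$ tails seen in Kühn's solution of the sparse random matrix problem describe the spectral density itself. We consider random graphs with a given degree distribution $p_k$ and unit couplings, in the thermodynamic limit.

For adjacency matrices of scale-free graphs with exponent $\gamma>3$, the law $\lambda^{1-2\gamma}$ is carried by a comb of narrow peaks. Between the peaks, and averaged over bins of any fixed width in $\lambda^2$, the density is asymptotic to $\lambda^{7-4\gamma}$ times an explicit periodic function of $\lambda^2$.

For graph Laplacians we prove matching upper and lower bounds without any averaging. They hold for supercritical degree distributions with a regular tail, a class that admits Poissonian tails and power laws with $\gamma>2$. For large $k$, the density equals $(k^2p_k)^{\log_2\ln k+O(1)}$ on all but an arbitrarily small fraction of $[k,k+1]$. On these scale-free graphs it is therefore smaller than every power of $\lambda$ at most energies.

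## 1. Introduction

Since the work of Rodgers and Bray [2], spectra of sparse random matrices have been used to study relaxation, localization and the structure of networks. Their tails have long been attributed to rare vertices of high degree, or hubs. This picture underlies the single defect approximation [3, 4].

Kühn [1] reduced the computation of the spectral density to fixed point equations that can be solved by population dynamics; see also [5], and [6] for a rigorous derivation. Two of his findings concern tails. For scale-free graphs with $p_k=P_0k^{-\gamma}$ and $\gamma=4$ he reports $\rho(\lambda)\sim\lambda^{1-2\gamma}$, in line with [7, 8]. For the Laplacian of a Poissonian graph he unfolds the tail into humps, one for each degree. He leaves the large-$\lambda$ asymptotics open.

Later work has located the extreme adjacency eigenvalues of Poissonian graphs in terms of single hubs and their neighbourhoods [9]. The integrated tail of the Poissonian Laplacian is known to be $\exp[-(1+o(1))\lambda\ln\lambda]$ [10, Remark 1.5]. Very recently, Bordiga, Cipolloni and Salvi [11] proved that the adjacency density is positive almost everywhere on supercritical Galton–Watson trees with unbounded offspring of finite mean. None of these results gives the size of the density at a typical large energy.

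In the present paper we show that single hubs do not determine this size. For adjacency matrices with $\gamma>3$, the law $\lambda^{1-2\gamma}$ holds on average but cannot be improved to a pointwise law. Between the peaks, the mass comes from *pairs* of hubs and has exponent $7-4\gamma$ (Theorem 1). In Kühn's example this means $\lambda^{-9}$ in place of $\lambda^{-7}$.

For Laplacians no fixed number of hubs suffices. We show (Theorem 2) that on supercritical graphs

$$
\rho(\lambda)=\begin{cases}\lambda^{-(\gamma-2)\log_2\ln\lambda+O(1)}, & p_k=P_0k^{-\gamma},\ \gamma>2,\\[1mm] \exp\big[-\lambda\ln\lambda\,(\log_2\ln\lambda+O(1))\big], & p\ \text{Poissonian}.\end{cases}\tag{1}
$$

This holds outside a set of measure $\delta$ in each sufficiently distant unit interval, with $O(1)$ depending on $\delta$ and $p$.

The origin of (1) is arithmetic. A neighbouring hub shifts the level of a hub by roughly a unit fraction. Sums of $m$ unit fractions approximate a typical number to an accuracy that is doubly exponential in $m$. The remaining disorder can smooth out gaps of size $\lambda^{-O(1)}$ at the cost of a bounded number of further hubs. Hence $m=\log_2\ln\lambda+O(1)$ hubs are needed, and each costs a factor $k^2p_k$ with $k\simeq\lambda$.

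Several of our tools have precedents. Reduction to clusters of vertices of atypical degree is used at the lower spectral edge in [12]. Lemma 1 and the greedy construction of Sec. 3.2.2 are analogues of the two halves of the computation of the Minkowski dimension of sums of unit fractions [13]. The use of Cauchy variables goes back to [14, 15]. Fourier decay followed by convolution is also the route to positivity in [11]. We need estimates that are uniform in the energy, and prove them directly.

Sec. 2 sets up the formalism. Adjacency matrices are treated in Sec. 3.1, Laplacians in Sec. 3.2, and consequences for the method of [1] in Sec. 3.3. Sec. 4 concludes. A smoothing lemma is proved in Appendix A.

## 2. Cavity Analysis

### 2.1 General Formulation

Let $p$ be a degree distribution with mean $c\in(0,\infty)$, and put

$$q_d=\frac{d\,p_d}{c},\qquad \kappa=\sum_d(d-1)q_d .$$

Random graphs with degree distribution $p$ converge locally to a tree. Its root $o$ has degree law $p$, and the other vertices have independent degrees $d_v$ of law $q$. The tree is *supercritical* if $1<\kappa\le\infty$.

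The adjacency operator $A$ and the Laplacian $L=\mathrm{diag}(d_v)-A$ are almost surely essentially self-adjoint on finitely supported vectors. Their expected spectral measures at the root, $\mu_A$ and $\mu_L$, are the limiting eigenvalue distributions [6, 10, 16]. The examples of [1] mentioned above correspond to $A/\sqrt c$ and $-L/c$.

We write $\rho_A,\rho_L$ for the densities of the absolutely continuous parts. For almost every $\lambda$,

$$\rho(\lambda)=\lim_{\varepsilon\downarrow0}\rho_\varepsilon(\lambda),\qquad \rho_\varepsilon(\lambda)=\frac1\pi\int\frac{\varepsilon\,\mu(dx)}{(x-\lambda)^2+\varepsilon^2}.\tag{2}$$

Throughout, $k$ is a large integer. Constants $C$, and those implied by $O(\cdot)$, do not depend on $k$, $\lambda$ or $\varepsilon$. We use Chernoff's bound for a sum $Z$ of independent variables with values in $[0,M]$:

$$\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^{t/M}\qquad(t\ge\mathbb EZ).\tag{3}$$

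### 2.2 Counting States

Bounded operators on the tree that are defined measurably, without reference to the root, form a von Neumann algebra. It has the finite trace $\tau(T)=\mathbb E\,T_{oo}$ [17, Sec. 5]. When dimensions and ranks are measured by $\tau$, the min–max principle holds [18]. So, therefore, do Sylvester's law of inertia and the inequalities of Weyl and Cauchy. We need two consequences.

**(a)** Delete a set of vertices that is chosen without reference to the root and contains $o$ with probability $r$. Then the spectral mass of any interval changes by at most $2r$. This also applies to the unbounded operators $A$ and $L$ if the remaining degrees are bounded. Indeed, their restrictions to degrees at most $D$ converge in the strong resolvent sense as $D\to\infty$.

**(b)** For self-adjoint $T$ let $\mathrm{ind}(T)=\tau(1_{(-\infty,0)}(T))$. If $T-T'$ is the sum of a self-adjoint operator of norm at most $\omega$ and one of rank at most $r$, then

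$$|\mathrm{ind}(T)-\mathrm{ind}(T')|\le r+\tau(1_{[-\omega,\omega]}(T')).\tag{4}$$

### 2.3 Real Cavity Fields

Restrict $L$ to a non-root vertex and its descendants. Let $g(z)$ be the diagonal resolvent entry at that vertex, with $z=\lambda+i\varepsilon$. After a change of variables, the equations of [1] read

$$g\overset{\rm law}=\frac1{d-z-\sum_{i=1}^{d-1}g_i},\qquad \rho_{L,\varepsilon}(\lambda)=\frac1\pi\sum_dp_d\,\mathbb E\,\mathrm{Im}\frac1{d-z-\sum_{i=1}^dg_i}.\tag{5}$$

The $g_i$ are independent copies of $g$, and $d$ has law $q$ in the first equation.

Associate with each $w$ in the upper half plane the Cauchy law of density $\pi^{-1}\mathrm{Im}\,(x-w)^{-1}$. Parameters add under convolution. For real $a$, the map $x\mapsto1/(a-x)$ sends the parameter $w$ to $1/(a-w)$.

Let $\nu$ be the average of the Cauchy law with parameter $g(z)$. Let $X$ have law $\nu$, and let $S_n$ be a sum of $n$ independent copies of $X$. With $\zeta$ an independent standard Cauchy variable, (5) becomes

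$$X\overset{\rm law}=\frac1{d-\lambda-\varepsilon\zeta-S_{d-1}},\qquad \rho_{L,\varepsilon}(\lambda)=\sum_dp_d\,f_d(d-\lambda),\tag{6}$$

where $f_d$ is the continuous density of $\varepsilon\zeta+S_d$. The second identity is the unfolding by degree of [1].

### 2.4 Eigenvalues of Integer Matrices

Call a symmetric matrix $H$ *admissible* if its diagonal entries are integers and its other entries are $0$ or $-1$. For a large constant $K$ put

$$R_j=K^{3\cdot2^j-2j-3},\qquad\text{so that}\qquad R_{j+1}=K^{(j+1)^2}R_1\cdots R_j .$$

Call $H$ *$m$-resonant* if it has distinct indices $v_1,\dots,v_m$ with $|H_{v_iv_i}|\le2mR_i$ for all $i$.

**Lemma 1.** *For $K$ large and every $m\ge2$, there is a union $U$ of at most $R_m$ intervals, of total length at most $1/K$, with the following property. If $H$ is admissible, has order at most $2m$ and is not $m$-resonant, then $U$ contains the $1/R_m$-neighbourhood of every eigenvalue of $H$ in $[-1,2]$.*

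*Proof.* Let $\Sigma_j$ be the set of eigenvalues of admissible $j\times j$ matrices with $|H_{ii}|\le2jR_i$ for all $i$. Let $U$ be the union of the closed intervals of radius $5j/R_{j+1}$ around the points of $\Sigma_j$, for $1\le j<m$. Their lengths sum to at most

$$\sum_{j\ge1}10j^2\,2^{j^2}(5j)^jK^{-(j+1)^2}\le1/K .$$

Each has length at least $1/R_m$, so there are at most $R_m$ of them.

Given $H$, order the indices so that $n_i=\max(1,|H_{ii}|)$ is non-decreasing, and put $t_i=\sum_{l\ge i}1/n_l$. If $t_i>1/R_i$ for all $i\le m$, then $n_i\le2mR_i$ for these $i$, and $H$ is $m$-resonant. So there is a least $j\in[0,m-1]$ with $t_{j+1}\le1/R_{j+1}$. For $i\le j$ we have $j/n_i\ge t_i-t_{j+1}\ge1/(2R_i)$. The leading $j\times j$ block therefore has its spectrum in $\Sigma_j$.

Let $\theta\in[-1,2]$ be an eigenvalue of $H$, and let $\Delta=\mathrm{diag}(H_{ll}-\theta)_{l>j}$. Then $\mathrm{Tr}\,|\Delta|^{-1}\le2t_{j+1}$. Conjugated by $|\Delta|^{-1/2}$, the off-diagonal part of the trailing block has Hilbert–Schmidt norm at most $2t_{j+1}\le1/2$. The trailing block of $H-\theta$ is thus invertible, which forces $j\ge1$. Eliminating it changes the leading block by at most $2\cdot j\cdot2t_{j+1}$ in norm. Hence $\theta$ lies within $4j/R_{j+1}$ of $\Sigma_j$. ∎

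## 3. Results

### 3.1 Scale-Free Graphs — Adjacency Matrices

**Theorem 1.** *Let $p_k\sim P_0k^{-\gamma}$ with $\gamma>3$, and put $N(x)=\mu_A((\sqrt x,\infty))$. For fixed $0<s<t<1$, as $k\to\infty$,*

$$N(k+\kappa-s)-N(k+\kappa+s)\sim P_0k^{-\gamma},\tag{7}$$

$$N(k+\kappa+s)-N(k+\kappa+t)\sim\frac{P_0^2}{c}\,k^{3-2\gamma}\int_s^tF(\theta)\,d\theta,\tag{8}$$

*where*

$$F(\theta)=\sum_{n\in\mathbb Z,\ n\ne-1}|\theta+n|^{1-\gamma}\,|\theta+n+1|^{\gamma-3}.$$

*In particular, for every $\delta>0$ there is a $C$ such that, for large $k$, $\rho_A(\lambda)\le C\lambda^{7-4\gamma}$ for all $\lambda^2\in[k,k+1]$ outside a set of measure $\delta$.*

Spreading the masses (7) evenly gives the familiar law $2P_0\lambda^{1-2\gamma}$. Equation (8) corresponds to the density $(2P_0^2/c)\lambda^{7-4\gamma}F(\theta)$, where $\theta$ is the fractional part of $\lambda^2-\kappa$.

*Proof.* Fix $\theta\in(0,1)$, on which constants may depend. Put $\lambda^2=k+\kappa+\theta$ and $a_d=k+\theta-d$, and write $a_v$ for $a_{d_v}$. Then $|a_d|\ge\max(1,d/k)/C$, and $|a_d+1|$ is comparable to $|a_d|$.

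Fix $\eta>0$ sufficiently small in terms of $\gamma$, and set $\omega=k^{-\eta/3}$ and $\beta=k^{-(\gamma+1)\eta}$. Call a self-adjoint operator *negligible* if it is the sum of one of norm $O(\omega)$ and one of rank $o(k^{3-2\gamma})$. By Markov's inequality, this holds if its $2j$-th power has trace $o(\omega^{2j}k^{3-2\gamma})$.

*Step 1: eliminating small degrees.* Let $\mathcal S$ be the set of *small* vertices, those with $d_v\le k^{1-\eta}$. Let $\mathcal B$ be the set of the remaining, *large* vertices. A weighted adjacency operator of a forest has norm at most twice the supremum of the Euclidean norms of its rows. Thus $\|A_{\mathcal{SS}}\|\le2k^{(1-\eta)/2}<\lambda$. On $\mathcal B$ define

$$M=\lambda^2-\lambda A_{\mathcal{BB}}-\lambda A_{\mathcal{BS}}(\lambda-A_{\mathcal{SS}})^{-1}A_{\mathcal{SB}},\qquad T=|a|^{-1/2}M|a|^{-1/2}.$$

Since $d_v\le Ck|a_v|$, the same norm bound shows that $T$ is bounded. Sylvester's law, applied with a degree cutoff $D\to\infty$, gives $N(\lambda^2)=\mathrm{ind}(T)$.

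Multiplied by $\lambda$, the cavity resolvents of the small forest satisfy

$$Y_u=\Big(1-\lambda^{-2}\sum_{w\ \text{small child of}\ u}Y_w\Big)^{-1},\qquad 1\le Y_u\le1+5k^{-\eta}.$$

Resolvent entries on a tree factorize along paths. For large vertices $u,v$ at distance $j\ge1$, this gives $|M_{uv}|\le\lambda(2/\lambda)^{j-1}$. Put

$$Q=\sum_{d>k^{1-\eta}}\frac{q_d}{|a_d|}\le Ck^{1-\gamma+\gamma\eta}.$$

The part of $T$ at distances $j\ge2$ has a square of trace at most $c\lambda^2Q^2\sum_{j\ge2}(4\kappa/\lambda^2)^{j-1}\le CQ^2$. It is therefore negligible.

If $v$ has $b_v$ large neighbours, then

$$M_{vv}=a_v+b_v+\Big[\kappa-\sum_{u\sim v}(Y_u-1)1_{u\in\mathcal S}\Big].$$

For $v=o$, given $d_o$, the summands are independent and lie in $[0,5k^{-\eta}]$. Their mean is $\lambda^{-2}(\kappa+O(k^{-\eta}))$, because $\gamma>3$. By Bernstein's inequality, the bracket is $O(\omega|a_o|)$ except with probability $2\exp(-k^{\eta/3}/C)$.

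Up to a negligible operator, $T$ is thus $\mathrm{sgn}(a)$ plus one block

$$\begin{pmatrix}1/|a_u|&-J_{uv}\\-J_{uv}&1/|a_v|\end{pmatrix},\qquad J_{uv}=\frac{\lambda}{\sqrt{|a_ua_v|}},\tag{9}$$

for each edge $uv$ between large vertices. We put $J_{uv}=0$ for all other pairs.

*Step 2: reduction to isolated pairs.* We have

$$\Xi_2:=\mathbb E\sum_uJ_{ou}^2=c\lambda^2Q^2\le Ck^{3-2\gamma+2\gamma\eta},$$

$$\Xi_3:=\mathbb E\sum_{u\ne w}J_{ou}^2J_{ow}^2\le\lambda^4Q^2\sum_{d>k^{1-\eta}}\frac{d^2p_d}{a_d^2}\le Ck^{6-3\gamma+2\gamma\eta}.$$

Call an edge between large vertices *strong* if $J_{uv}>\beta$, and *weak* otherwise. Counting closed walks of length four shows that the off-diagonal part of the weak blocks has a fourth power of trace at most $\beta^2\Xi_2+2\Xi_3$. It is negligible.

For the diagonal part of the weak blocks there are two cases.

- If $|a_o|>\omega^{-2}$, then (3) gives $b_o\le\omega|a_o|$ except with probability $e^{-1/\omega}$.
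- If $|a_o|\le\omega^{-2}$, a weak edge at $o$ requires a neighbour of degree at least $k^{1+\eta}$. This joint event has probability at most $C\omega^{-2}k^{1-\gamma}k^{(1+\eta)(2-\gamma)}=o(k^{3-2\gamma})$.

This part is therefore negligible too. Finally, strong edges that meet another strong edge have density at most $\beta^{-4}\Xi_3=o(k^{3-2\gamma})$, so their blocks can be dropped. What remains is a direct sum $T'$ of entries $\pm1$ and of $2\times2$ matrices congruent to

$$M_{dd'}=\begin{pmatrix}a_d+1&-\lambda\\-\lambda&a_{d'}+1\end{pmatrix}.$$

Suppose such a block of $T'$ has an eigenvalue of size $O(\omega)$. Then $(a_d+1)(a_{d'}+1)=\lambda^2(1+O(\omega))$, which allows only $O(\sqrt k+\omega k\ln k)=o(k)$ pairs $(d,d')$. In each of them, one degree $d$ is within $2\sqrt k$ of $k$. The other satisfies $d'/k=a_d/(a_d+1)+o(1)$, and is hence at least $k/C$. These blocks thus have density $o(k^{3-2\gamma})$, and (4) yields

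$$N(\lambda^2)=\sum_{d>k}p_d+\frac c2\sum_{d,d'}q_dq_{d'}\,\chi_{dd'}+o(k^{3-2\gamma}).\tag{10}$$

Here $\chi_{dd'}$ is the number of negative eigenvalues of $M_{dd'}$, minus $1_{d>k}+1_{d'>k}$. The sum runs over strong pairs. It is $O(\beta^{-2}\Xi_2)=o(k^{-\gamma})$, which proves (7).

*Step 3: counting pairs.* A weak pair has $\chi_{dd'}=0$ unless one of its degrees is $k+1$. By the second case above, the sum in (10) may therefore be extended to all large $d,d'$.

The matrix $M_{dd'}/\lambda$ increases with $\theta$. The difference of $\chi_{dd'}$ between $\theta=s$ and $\theta=t$ thus counts the solutions $\theta\in(s,t]$ of $(a_d+1)(a_{d'}+1)=\lambda^2$.

Let $d=k-n$ be the degree closer to $k$, so that $|n|\le2\sqrt k$. With $y=\theta+n$, the equation reads

$$d'=k\,\frac y{1+y}+O(1).$$

There is no solution for $n=-1$. For other $n$ there are at most $C(1+k/(1+n^2))$ values of $d'$, all at least $k/C$. So the terms with $|n|>n_0$ contribute $O((n_0^{-1}+k^{-1/2})k^{3-2\gamma})$.

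For fixed $n$, the sum over $d'$ is a Riemann sum in $x=y/(1+y)$, with

$$x^{1-\gamma}dx=|y|^{1-\gamma}|1+y|^{\gamma-3}dy.$$

Using $q_d\sim P_0d^{1-\gamma}/c$ and counting both orders of $(d,d')$, we obtain (8). The last assertion of the theorem follows by Markov's inequality. ∎

### 3.2 Graph Laplacians

Put $\Phi(k)=-\ln(k^2p_k)$. We say that $p$ has a *regular tail* if there are $\alpha\in(0,1/2]$ and $\Gamma\ge1$ such that, for all large $k$, $p_k>0$ and

$$\Phi(k)\ge\alpha\ln k,\qquad 0\le\Phi(k+1)-\Phi(k)\le\Gamma\,\Phi(k)/k .\tag{11}$$

This covers Poissonian, geometric and stretched exponential tails, as well as $p_k=P_0k^{-\gamma}$ for every $\gamma>2$.

**Theorem 2.** *Let $p$ have a regular tail, and let $\delta>0$. There is a $C$ such that the following hold for all large $k$.*

*(i) There is a set $U_k$ of Lebesgue measure at most $\delta$ such that*

$$\mu_L([k,k+1]\setminus U_k)\le(k^2p_k)^{\log_2\ln k-C}.$$

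*(ii) If the tree is supercritical, then for all $\lambda\in[k,k+1]$ outside a set of measure $\delta$,*

$$(k^2p_k)^{\log_2\ln k+C}\le\rho_L(\lambda)\le(k^2p_k)^{\log_2\ln k-C}.$$

Part (i) includes the singular spectrum. Part (ii) gives (1). It needs supercriticality, since otherwise the tree is finite and $\rho_L=0$.

On average the tail is far larger. Given $d_o=k$, the spectral measure at the root has mean $k$ and variance $k$. Hence $\mu_L([k-2\sqrt k,k+2\sqrt k])\ge3p_k/4$.

The upper bound in (ii) follows from (i) by Markov's inequality. As $\delta$ is arbitrary, we may prove (i) and the lower bound separately.

Write $\Phi=\Phi(k)$, and note that $k^C\le e^{C'\Phi}$. From $dq_d=e^{-\Phi(d)}/c$ and (11) we obtain

$$\ln(kq_d)=-\Phi+O(1+\Phi/\sqrt k)\qquad\text{for }|d-k|\le3\sqrt k.\tag{12}$$

We also have $dq_d\le Cd^{-\alpha}$, and $\Phi(d)\ge\min(1,d/k)^\Gamma\Phi$ for large $d$. We shall combine these with the elementary bound

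$$\sum_{d\ge1}\frac{d^{-a}}{1+|d-k|}\le Ck^{-a}\ln k\qquad(0<a<1).\tag{13}$$

Call $v$ a *hub* if $|d_v-k|\le W:=k^{\alpha/4}$. By (12), the probability $q_H$ that a non-root vertex is a hub satisfies

$$8kq_H\le e^{-\Phi/2}.\tag{14}$$

#### 3.2.1 Upper Bound

Put $\omega=k^{-\alpha/(20\Gamma)}$. Take $K\ge1/\delta$ in Lemma 1, and let $m$ be the largest integer with $R_{m+1}\le\omega^{-1/2}$. Then $m=\log_2\ln k+O(1)$. We delete a very sparse set of vertices and show that the remaining spectrum in $[k,k+1]$ lies in $k+U$.

*Step 1: the deleted vertices.* Let $r_v$ be the number of hubs adjacent to $v$, and let $n_v=\max(1,d_v/k)$. Put $w(d)=d/(k|d-k|)$ for non-hub degrees $d>\omega k$, and $w(d)=0$ otherwise. For a non-hub $u$,

$$w(d_u)\le n_u/|d_u-k|\le2/W .$$

Call $v$ *irregular* if

$$\sum_{u\sim v}w(d_u)>\omega^2n_v,\qquad\text{or}\qquad r_v>n_v/\omega,\qquad\text{or}\qquad d_v>D.\tag{15}$$

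The cutoff $D$ is so large that $d>D$ has probability at most $e^{-\Phi/\omega}$ under both $p$ and $q$. To each connected cluster of hubs attach the admissible matrix $H=\mathrm{diag}(d_v-k+1)-A$. Delete:

1. all irregular vertices, and all hubs adjacent to one;
2. all hubs $v$ with $\displaystyle\sum_{u\sim v,\ u\text{ not a hub}}\frac{\min(r_u-1,\,n_u/\omega)}{|d_u-k|}>\omega$;
3. all clusters of hubs that have more than $2m$ vertices or an $m$-resonant matrix.

We claim that

$$\mathbb P(o\text{ is deleted})\le e^{-(m-C)\Phi}.\tag{16}$$

Condition on $d_o$. For $d>\omega k$ we have $dq_d\le Ce^{-\omega^\Gamma\Phi/2}d^{-\alpha/2}$. By (13), the first sum in (15) therefore has mean at most $Cn_oe^{-\omega^\Gamma\Phi/2}k^{-\alpha/2}\ln k$. By (3), it exceeds its threshold with probability at most

$$\exp(-\omega^{\Gamma+2}W\Phi/4)\le e^{-\Phi/(2\omega)}.$$

The last bound also holds for the second event in (15), by (3) and (14).

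Both estimates are uniform in $d_o$. Moving the root to a neighbour, we find that $o$ has an irregular neighbour with probability at most

$$c\sum_dq_d\,\mathbb P(o\text{ irregular}\mid d_o=d)\le3c\,e^{-\Phi/(2\omega)}.$$

In rule 2 the summands are independent and at most $2/(\omega W)$. Their total mean is at most $Ckq_Hk^{-\alpha}\ln k$. So (3) again gives the bound $e^{-\Phi/(2\omega)}$.

For rule 3, a connected set of $s$ hubs containing $o$ has at most $4^s$ shapes. Each of its non-root vertices has at most $2k$ positions among the children of its parent. The cluster of $o$ thus has more than $2m$ vertices with probability at most $(8kq_H)^{2m+1}\le e^{-m\Phi}$.

With $\bar q=\max_{|d-k|\le W}q_d$, a smaller resonant cluster has probability at most

$$\sum_{s=m}^{2m}4^ss^m\prod_{i=1}^m(5mR_i\cdot2k\bar q)\le(Cm)^{2m}R_{m+1}(k\bar q)^m\le e^{-(m-C)\Phi},$$

by (12). This proves (16).

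*Step 2: the remaining operator.* Let $\mathcal H$ and $\mathcal N$ be the sets of remaining hubs and non-hubs. Let $\lambda\in[k,k+1]$, and put $\Delta_u=d_u-\lambda$ on $\mathcal N$. Then $|\Delta_u|\ge|d_u-k|/2$.

Write $\tilde d_u=\max(d_u,\omega k)$. Since no remaining vertex $v$ is irregular,

$$\sum_{u\sim v,\ u\in\mathcal N}\frac{\tilde d_u}{|\Delta_u|}\le2\omega d_v+2k\omega^2n_v\le4\omega\tilde d_v .$$

Schur's test with weights $\tilde d_u|\Delta_u|^{-1/2}$ now gives

$$\big\||\Delta|^{-1/2}A_{\mathcal{NN}}|\Delta|^{-1/2}\big\|\le4\omega.\tag{17}$$

A hub $v\in\mathcal H$ has $k+O(W)$ non-hub neighbours, and all of them remain. For each such neighbour,

$$\Big|\frac1{\Delta_u}+\frac1\lambda\Big|=\frac{d_u}{\lambda|\Delta_u|}\le\frac{2\omega}k+2w(d_u).$$

This determines the diagonal entries of the two operators below. By rule 2, their off-diagonal entries have absolute row sums at most $2\omega$. Hence, in norm,

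$$A_{\mathcal{HN}}\Delta^{-1}A_{\mathcal{NH}}=-1+O(\omega),\qquad A_{\mathcal{HN}}|\Delta|^{-1}A_{\mathcal{NH}}=1+O(\omega).\tag{18}$$

By (17), $L_{\mathcal{NN}}-\lambda$ is invertible. A Neumann series and (18) give

$$L_{\mathcal{HH}}-\lambda-A_{\mathcal{HN}}(L_{\mathcal{NN}}-\lambda)^{-1}A_{\mathcal{NH}}=H-(\lambda-k)+O(\omega).$$

Here $H$ is a direct sum of admissible matrices of order at most $2m$, none of them $m$-resonant. The error is less than $1/R_m$. By Lemma 1, the remaining operator has no spectrum in $[k,k+1]\setminus(k+U)$.

This set consists of at most $R_m+1\le k$ intervals. Applying (a) of Sec. 2.2 and (16) to each of them proves (i). ∎

#### 3.2.2 Lower Bound

We bound the single term $p_kf_k(k-\lambda)$ of (6) from below, uniformly along a sequence $\varepsilon\to0$. We first control the ordinary neighbours of a hub.

**Lemma 2.** *Let $p$ have a regular tail, and let $\delta>0$. There is a $B$ such that, for large $k$ and all $\lambda\in[k,k+1]$ outside a set of measure $\delta$, there are arbitrarily small $\varepsilon\le k^{-2}$ with*

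$$\mathbb P(|X|>1)\le Bk^{-1/2},\qquad \mathbb P(|\varepsilon\zeta+S_n|>B)\le\tfrac14\quad(0\le n\le2k).\tag{19}$$

*Proof.* Let $z=k+iy$ with $1\le y\le2$. Then $|g|\le1$. Moreover $|g|\le2/|d-z|$, unless $\sum_i|g_i|>|d-z|/2$. By Markov's inequality,

$$\mathbb E|g|\le\sum_dq_d\,\frac{2+2d\,\mathbb E|g|}{|d-z|}\le\frac4k+\frac12\mathbb E|g| .$$

The last step uses (13) and $|z|\le d+|d-z|$. Thus $\mathbb E|g|\le8/k$.

A Cauchy variable with parameter $w$ has absolute moment of order $1/2$ equal to $\sqrt2\,\mathrm{Re}\,(-iw)^{1/2}$. So $h_n(z)=\mathbb E|S_n|^{1/2}$ is a positive harmonic function, bounded on $\mathrm{Im}\,z\ge\varepsilon$. Poisson's formula gives

$$\int_k^{k+1}h_n(\lambda+i\varepsilon)\,d\lambda\le2\pi\,h_n(k+i+i\varepsilon)\le C\sqrt{n/k}.$$

The function $\sqrt k\,h_1+\sum_{2^j\le2k}h_{2^j}$ therefore has integral at most $C$. By Fatou's lemma, its lower limit as $\varepsilon\to0$ is at most $C/\delta$ outside a set of measure $\delta$. By binary expansion of $n$, it dominates every $h_n$ with $n\le2k$. Markov's inequality gives (19). ∎

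From now on, $\lambda$ and $\varepsilon\le k^{-2}$ satisfy (19). The following lemma is proved in Appendix A.

**Lemma 3.** *Suppose in addition that the tree is supercritical. There are an integer $n_0\le C$ and an interval in $[-C,C]$, of length $k^{-C}$, on which $\nu^{*n_0}$ has density at least $e^{-C\Phi}$.*

It remains to move this short interval to a prescribed position. Say that a measure $\sigma$ *$(r,w)$-covers* a set $J$ if $\sigma([x-r,x+r])\ge w$ for every $x\in J$. The definition of convolution gives the following rule.

*Composition rule.* Let $\sigma$ $(r,w)$-cover $J$, and let $\sigma'$ $(r',w')$-cover $[a,b]$, where $b-a\ge2r$. Then $\sigma*\sigma'$ $(r',ww')$-covers $J+[a+r,b-r]$. If instead $\sigma'$ has density at least $w'$ on $[a,b]$, then $\sigma*\sigma'$ has density at least $ww'$ on that set.

*Step 1: one hub.* Put $B_1=2B+4$, and let $B_1\le\ell\le\sqrt k$. Given $x$ with $1/(2\ell)\le|x|\le1/\ell$, condition (6) on $d=k+\lfloor1/x\rfloor$. By (19), with probability at least $3/4$ we have $|1/X-1/x|\le B+2$, and hence $|X-x|\le B_1/\ell^2$. Thus

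$$\nu\ \ (B_1/\ell^2,\,w_0)\text{-covers}\ \ \pm\Big[\frac1{2\ell},\frac1\ell\Big],\qquad w_0=\tfrac34\min_{|d-k|\le3\sqrt k}q_d .\tag{20}$$

Let $\nu_H\le\nu$ be the contribution of hub degrees $d$ to the first equation in (6). If $3\ell\le W$, then (20) also holds for $\nu_H$.

*Step 2: greedy approximation.* Choose $x_0\in[2,4)$ and $m\le\log_2\ln k$ such that the sequence $\ell_i=4B_1x_0^{2^i}$ has $\ell_m=\sqrt k$.

For $\ell=\ell_0$, the radius in (20) is at most $1/(8\ell_0)$. Start from the unit mass at $0$ and use the two signs in (20) alternately. Each pair of factors $\nu_H$ adds $[-1/(4\ell_0),1/(4\ell_0)]$ to the covered set. A bounded number of factors thus covers $[-B_2,B_2]$ with radius $B_1/\ell_0^2$, for any prescribed constant $B_2$.

Next use (20) with $\ell_1,\dots,\ell_m$ in turn. The composition rule applies because $1/(2\ell_{i+1})=2B_1/\ell_i^2$. The radius falls to $B_1/k$, and the covered interval is translated by at most $1$ in total. All but a bounded number of the $\ell_i$ satisfy $3\ell_i\le W$. For those we use $\nu_H$, and for the others $\nu$.

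*Step 3: finer scales.* Put $\ell_*=\lceil k^{1/16}\rceil$. Condition (6) on $d=k+\ell_*$ and single out one child. By (12) and (19),

$$\nu\ge e^{-C\Phi}\,\mathrm{law}\Big(\frac1{t-X}\Big),\tag{21}$$

where $t$ is a random variable independent of $X$, with $|t-\ell_*|\le B+1$.

Suppose that $\nu$ $(r,e^{-C\Phi})$-covers an interval $J\subset[-1,1]$, with $k^{-C}\le r\le1$. Choose $t_0$ with $\mathbb P(|t-t_0|\le r)\ge r/C$. By (21), $\nu$ then $(4r/\ell_*^2,e^{-C'\Phi})$-covers the image of $J$ under $x\mapsto1/(t_0-x)$. This image has length at least $|J|/(2\ell_*^2)$.

Start from (20) with $\ell=\sqrt k$ and iterate. For each fixed $j$ we obtain a covered interval of length at least $k^{-1/2-j/8}/C_j$, with radius $C_jk^{-1-j/8}$ and weight $e^{-C_j\Phi}$. Each of these lengths exceeds twice the preceding radius. A bounded number of further factors $\nu$ therefore brings the radius below half the length in Lemma 3.

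We finish with the factor $\nu^{*n_0}$. The total translation is bounded independently of $B_2$. Taking $B_2$ large, we obtain $m_1\le\log_2\ln k+C$ and $m_2\le C$ such that

$$\nu_H^{*m_1}*\nu^{*m_2}\ \text{ has density at least }\ w_0^{m_1}e^{-C\Phi}\ \text{ on }[-B-2,B+2].\tag{22}$$

*Step 4: placing the hubs.* With $n=k-m_1-m_2$, the binomial theorem gives

$$\nu^{*k}\ge\binom{k-m_2}{m_1}\,\nu_H^{*m_1}*\nu^{*m_2}*(\nu-\nu_H)^{*n}.$$

The last factor is dominated by $\nu^{*n}$, and its mass is at least $1-kq_H=1-o(1)$. By (19), its convolution with the law of $\varepsilon\zeta$ gives mass at least $1/2$ to $[-B,B]$. Using (22) and (12), we conclude that

$$p_kf_k(k-\lambda)\ge\frac{p_k}2\Big(\frac{kw_0}{2m_1}\Big)^{m_1}e^{-C\Phi}\ge e^{-(\log_2\ln k+C')\Phi}.$$

Let $\varepsilon\to0$ along the sequence of Lemma 2. By (2) and (6), this completes the proof of Theorem 2. ∎

### 3.3 Regularization and Unfolding

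The method of [1] evaluates $\rho_\varepsilon$ at a positive regularizer $\varepsilon$. Since $\mu_L$ has mean $c$, it gives mass at least $1/2$ to $[0,2c]$. Hence $\rho_{L,\varepsilon}(\lambda)\ge\varepsilon/(4\pi\lambda^2)$ for large $\lambda$ and $\varepsilon\le1$. At the energies of Theorem 2(ii), agreement with $\rho_L$ within a factor of two therefore requires

$$\varepsilon\le(k^2p_k)^{\log_2\ln k-C}.$$

No regularizer that is a fixed power of $\lambda$ suffices, even on scale-free graphs and with an infinite population.

The unfolding (6) is exact, but the weight $p_k$ does not indicate the typical size of the $k$-th term near $\lambda=k$. Our lower bound was proved for that term, and our upper bound holds for the whole sum. The term thus carries $\log_2\ln k+O(1)$ further factors $k^2p_k$, which come from the surroundings of the vertex.

## 4. Conclusions

For the ensembles treated here, tail laws derived from single hubs describe averages and cannot be sharpened to pointwise statements. For scale-free adjacency matrices with $\gamma>3$, we have found the exact asymptotic mass between the peaks. For supercritical Laplacians with a regular degree tail, we have found the density at typical energies up to a bounded power of $k^2p_k$.

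For adjacency matrices, our pointwise result is only an upper bound. We do not know whether (8) persists without binning. Our arguments also use the integrality of degrees, and they do not apply to continuously distributed couplings.

## Appendix A. Smoothing

We prove Lemma 3.

*Step 1: a self-similar part of $\nu$.* Let $2\vartheta>0$ be the survival probability of the branching process with offspring $d-1$, where $d$ has law $q$. On survival, the generation sizes tend to infinity. Mark vertices independently with probability $\vartheta$. We can then fix $h\ge2$ and $d_*$ so that, with probability at least $3\vartheta/2$, all degrees in generations $0,\dots,h-1$ are at most $d_*$ and generation $h$ contains two marked vertices. Enlarge $d_*$ so that $q$ charges two degrees in $[3,d_*]$.

By Kolmogorov's extension theorem, this tree carries variables $X_v$ of law $\nu$ that satisfy (6) at every vertex, with independent noises $\zeta_v$. Given the first $h$ generations, the subtrees rooted in generation $h$ are independent copies of the whole.

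Let $\mathcal E_0=\{|X|\le1\}$. Let $\mathcal E_{n+1}$ be the event that

- $d_v\le d_*$ and $|\varepsilon\zeta_v|\le1/k$ in generations $0,\dots,h-1$;
- $|X_v|\le1$ throughout generation $h$;
- at least two subtrees rooted in generation $h$ satisfy $\mathcal E_n$.

The first two conditions force every value in generations $0,\dots,h-1$ into an interval $I=\{x:|x+1/k|\le C/k^2\}$. In particular, the events decrease. By induction and (19), $\mathbb P(\mathcal E_n)\ge3\vartheta/2-o(1)\ge\vartheta$, uniformly in $n$. Let $\sigma$ be the law of $X$ given $\mathcal E=\bigcap_n\mathcal E_n$. Then $\nu\ge\vartheta\sigma$, and $\sigma$ is supported in $I$.

On $\mathcal E$, select the first two vertices of generation $h$ whose subtrees satisfy $\mathcal E$. Condition on their positions, on the degrees and noises of the first $h$ generations, and on the other subtrees. The two selected values are then independent with law $\sigma$. Thus

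$$\sigma=\mathrm{law}\ G(Y_1,Y_2),\tag{23}$$

where $Y_1,Y_2$ have law $\sigma$, the map $G:I^2\to I$ is random, and all three are independent.

The map $G$ is computed along a finite tree by rules $x_v=1/(t_v-\sum_wx_w)$. For any such map, the derivative in an input is the product of the $x_v^2$ along the path to that input. If all $|x_v|\le1/2$, differentiating once more bounds every second partial derivative by $1$. In particular,

$$s_-\le\partial_iG\le s_+,\qquad s_\pm=k^{-2h}(1\pm C/k).$$

On $\mathcal E$ we have $1/X=d-\lambda+O(1/k)$. Each of two values of $d$ has conditional probability at least $1/C$. Hence

$$\mathbb E(Y_1-Y_2)^2\ge k^{-4}/C.\tag{24}$$

*Step 2: collecting and rescaling.* Put $N=\lfloor\vartheta k/2\rfloor$ and $d=k+\ell_*$. The binomial theorem and the law of large numbers give $\nu^{*(d-1)}\ge\sigma^{*N}*\sigma'$, with $\sigma'$ of mass $1-o(1)$. The measure $\sigma^{*N}$ is supported in $[-1,1]$. So (6) and (19) give $\nu\ge e^{-C\Phi}\,\mathrm{law}(Z_1)$, where

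$$Z_1=\frac1{t_1-(Y_1+\dots+Y_N)},\qquad|t_1-\ell_*|\le B+2 .$$

All variables on the right are independent, and the $Y_i$ have law $\sigma$.

For $2\le l\le l_0:=16h+1$, put $Z_l=1/(t_l-Z_{l-1})$, with independent $t_l$ as in (21). The law $\pi_l$ of $Z_l$ satisfies $\nu\ge e^{-C\Phi}\pi_l$. The derivative of $Z_l$ in each $Y_i$ lies between $\frac12\ell_*^{-2l}$ and $2\ell_*^{-2l}$.

*Step 3: Fourier decay.* We claim that for every $|\xi|\ge k^2$ there is an $l\le l_0$ with

$$|\hat\pi_l(\xi)|\le k^C|\xi|^{-2/5}.\tag{25}$$

Let $j\ge0$ be the largest integer with $|\xi|s_+^jk^{-2}\ge1$. This product is less than $k^{2h}\le\ell_*^{32h}$. We can therefore choose $1\le l\le l_0$ with

$$u:=|\xi|\,s_+^j\,k^{-2}\ell_*^{-2l}\in[\ell_*^{-3},\ell_*^{-1}].$$

Put $n=\lfloor j/4\rfloor$. Expand each $Y_i$ by (23) through $n$ levels, which gives $N2^n$ inputs. Expand each of these through $j-n$ more levels, now freezing the second argument of $G$ each time. Conditionally on all maps and frozen values,

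$$Z_l=\Psi\big(\psi_1(Y_1'),\dots,\psi_{N2^n}(Y'_{N2^n})\big).$$

The $Y_i'$ are independent with law $\sigma$. The maps $\psi_i:I\to I$ have derivatives in $[s_-^{j-n},s_+^{j-n}]$.

Replace $\Psi$ by its linearization at the point $(\psi_i(-1/k))_i$. Its second derivatives are at most $1$, so $\xi Z_l$ changes by at most

$$|\xi|\,(N2^ns_+^{j-n})^2\le k^2|\xi|\,2^{j/2}s_+^{3j/2}\le k^C|\xi|^{-2/5}.$$

Here we used $s_+^j\le k^{2h+2}/|\xi|$ and $2^{5j}\le s_+^{-j}\le|\xi|$.

The linearized phase is a constant plus $\sum_i\varphi_i(Y_i')$. Each $\varphi_i$ is monotone, with

$$\tfrac12(s_-/s_+)^j\,uk^2\le|\varphi_i'|\le2uk^2 .$$

Its oscillation on $I$ is at most $Cu\le1$. Since $\cos x\le1-x^2/3$ on $[-1,1]$, (24) gives

$$\big|\mathbb E\,e^{\mathrm i\varphi_i(Y_1)}\big|^2=\mathbb E\cos\big(\varphi_i(Y_1)-\varphi_i(Y_2)\big)\le1-u^2(s_-/s_+)^{2j}/C.$$

We have $Nu^2\ge k^{5/8}/C$ and $(s_-/s_+)^2\ge2^{-1/8}$. The product of the $N2^n$ characteristic functions thus has modulus at most $\exp(-k^{1/2}2^{j/8})$. This is at most $1/|\xi|$, because $\ln|\xi|\le C(j+1)\ln k$. This proves (25).

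*Step 4: a density.* Let $\Pi=(\pi_1*\dots*\pi_{l_0})^{*6}$. By (25), $\int(1+|\xi|)\,|\hat\Pi(\xi)|\,d\xi\le k^C$. So $\Pi$ has a density with Lipschitz constant $k^C$. As $\Pi$ is a probability measure on $[-3l_0,3l_0]$, this density is at least $1/(12l_0)$ on some interval of length $k^{-C}$. Finally, $\nu^{*6l_0}\ge e^{-C\Phi}\Pi$. ∎
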